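\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage[title]{appendix}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Sk}{\mathcal{S}}
\newcommand{\Wd}{W^{(d)}}
\newcommand{\Wt}{\widetilde{W}^{(d)}}

\title{Doubly-Stochastic Normalization of the Gaussian Kernel is Robust\\ on Every Point Cloud up to a Sharp Sample-Size Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The doubly-stochastic normalization of the Gaussian kernel with zero main diagonal corrects for heteroskedastic noise by solving equations that couple all the data points. We ask whether this coupling can collect weak noise from many points and focus it on a few affinities, and how many points that takes. Let $\delta$ be the noise level of one entry of the log-kernel. For noise of unit magnitude in $\R^m$ and kernel width $\varepsilon$, it is of order $1/(\varepsilon\sqrt m)$. We prove that for every set of $n$ points in the unit ball, every kernel width, and independent heteroskedastic sub-Gaussian noise, the error of the affinity matrix is at most $\delta+\delta^2\sqrt n$ in spectral norm and at most $\delta n^{1/4}$ in the total variation of each row, up to logarithmic factors. No manifold, connectivity or spectral gap is assumed. Both rates are attained once $\varepsilon$ is logarithmically small. Robustness over all point clouds therefore holds up to $n\approx\delta^{-4}\approx\varepsilon^4m^2$ and no further. Beyond this threshold there are datasets with homoskedastic Gaussian noise on which the noisy row-stochastic matrix converges to the clean doubly-stochastic matrix, while the noisy doubly-stochastic matrix does not. The upper bounds rest on a nonlinear consequence of the localization of electrical flows.
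\end{abstract}

\section{Introduction}
\subsection{Affinity matrices and their normalizations}
Let $\x_1,\ldots,\x_n\in\R^m$ with $n\ge3$, and let $\varepsilon>0$. The Gaussian kernel without self-loops is the matrix
\begin{equation}
K_{i,j}=\exp(-\|\x_i-\x_j\|^2/\varepsilon)\quad (i\ne j),\qquad K_{i,i}=0 .
\end{equation}
If $D$ is the diagonal matrix of its row sums, then $W^{(r)}=D^{-1}K$ and $W^{(s)}=D^{-1/2}KD^{-1/2}$ are its \textit{row-stochastic} and \textit{symmetric} normalizations.

For any symmetric matrix $A$ with zero diagonal and positive off-diagonal entries, exactly one vector $\mathbf d>0$ makes all row sums of $\Sk(A)=\operatorname{diag}(\mathbf d)A\operatorname{diag}(\mathbf d)$ equal to $1$ \cite[Lemma 1]{LCK}. The \textit{doubly-stochastic} normalization of $K$ is
\begin{equation}
\Wd=\Sk(K).
\end{equation}
Its $i$'th row is the transition law of a random walk at $\x_i$, and its eigenvectors are used for embedding and clustering. We accordingly measure errors in the spectral norm $\|\cdot\|_2$ and in the norm $\|A\|_\infty=\max_i\sum_j|A_{i,j}|$. For a difference of stochastic matrices, the latter is twice the total variation distance in the worst row.

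\subsection{Robustness to noise}
Suppose that we observe $\widetilde\x_i=\x_i+\eta_i$, and mark with a tilde the matrices computed from these observations. Under homoskedastic high-dimensional noise, the off-diagonal entries of the kernel are multiplied by approximately the same factor, which the traditional normalizations remove \cite{ElK,ElKW}. Under heteroskedastic noise the distortion is approximately a diagonal scaling. Landa, Coifman and Kluger \cite{LCK} observed that $\Sk$ removes this distortion too, and proved that $\|\Wt-\Wd\|_F=\mathcal O_p(m^{-1/2})$ for fixed $n$ and $\varepsilon$. Their constant comes from a compactness argument, used in particular to invert a matrix similar to $I_n+\Wd$. They left its dependence on $n$ open.

Later work lets $n$ grow under structural assumptions. Landa and Cheng \cite{LC} give entrywise bounds for points sampled from a compact manifold, with $m$ at least a power of $n$ and constants that depend on the manifold and on $\varepsilon$. Cheng and Landa \cite{CL} let $\varepsilon\to0$ for manifold data in the connectivity regime, and bound the error of an approximately scaled Laplacian on smooth test functions. Concentration of the scaling of random matrices is studied in \cite{Landa,DLP}, with constants that deteriorate when the entries of the mean matrix differ greatly in size. Some such deterioration is unavoidable for additive perturbations: changing one exponentially small entry of a long cycle can change the scaled matrix by a constant \cite{MNRW}. In that example, however, the relative change in the entry is exponentially large.

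\subsection{Can the noise accumulate?}
The traditional normalizations are local. If every kernel entry changes by one percent, then every entry of $W^{(r)}$ and $W^{(s)}$ changes by at most about two percent, however large the dataset. The scaling factors of $\Wd$ depend on all the points at once, so an error made in one place can be passed on to another. This suggests the following question.
\begin{quote}
\textit{Can independent noise, negligible in every single kernel entry, be concentrated by the doubly-stochastic normalization into an error of order one? If so, how many points does it take?}
\end{quote}
To our knowledge this has not been considered. The results above do not answer it, because they exclude sparse and irregular affinity graphs or do not track their effect on the constants.

\subsection{Contributions}
We show that the noise can accumulate, and we determine the required number of points up to logarithmic factors. Theorem~\ref{thm:upper} bounds the error for every point cloud and every kernel width, with constants that depend on neither. Theorem~\ref{thm:lower} shows that both of its rates are attained, under homoskedastic noise and on data that the traditional normalizations handle correctly. Theorem~\ref{thm:any} shows that, for noise of bounded magnitude, no other procedure recovers all the rows of $\Wd$ beyond the threshold. The results are stated in Section~\ref{sec:main}, the extremal dataset is described in Section~\ref{sec:rings}, and the proofs are in the appendices.

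We use one substantial external result, the localization theorem for electrical flows of Schild, Rao and Srivastava \cite{SRS}, in the sharp form of Gurel-Gurevich, Nachmias and Sachdeva \cite{GNS}. Three further ideas are borrowed. The linearization of matrix scaling is known to be a Laplacian system, see e.g.~\cite{CMTV}. Processing vertices in random order to control the variance of a matrix martingale is a device of Kyng and Sachdeva \cite{KS}. Our extremal dataset is modeled on the parallel-paths graph from electrical routing \cite{KM}, \cite[Example 1.1]{SRS}.

\section{Main results}\label{sec:main}
We assume that the clean points are deterministic with $\|\x_i\|\le1$, and that $\eta_1,\ldots,\eta_n$ are independent and satisfy
\begin{equation}\label{eq:subg}
\Ex\exp\langle\eta_i,\mathbf v\rangle\le\exp(\sigma^2\|\mathbf v\|^2/2)\qquad\text{for all }\mathbf v\in\R^m .
\end{equation}
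The noise vectors thus have mean zero. They may have different distributions and dependent coordinates. Expanding the squared distances shows that $\widetilde K$ is a symmetric diagonal scaling of the matrix $(K_{i,j}e^{E_{i,j}})$, where
\begin{equation}\label{eq:E}
E_{i,j}=\frac2\varepsilon\big(\langle\x_i,\eta_j\rangle+\langle\eta_i,\x_j\rangle+\langle\eta_i,\eta_j\rangle\big),\qquad i\ne j .
\end{equation}
Hence $E$ is the part of the noise that $\Sk$ does not remove automatically. Each of its entries has standard deviation at most a constant times
\begin{equation}
\delta=\frac{\sigma(1+\sigma\sqrt m)}{\varepsilon}.
\end{equation}
The noise scale of \cite{LCK} is $\sigma^2\asymp1/m$, for which $\delta\asymp1/(\varepsilon\sqrt m)$.

\begin{thm}[Robustness on every point cloud]\label{thm:upper}
For each $q\ge1$ there is a constant $C_q$, depending only on $q$, such that whenever $m\ge\log n$, with probability at least $1-n^{-q}$,
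\begin{align}
\|\Wt-\Wd\|_2&\le C_q\big(\delta\log^{3/2}n+\delta^2\sqrt n\,\log^2n\big),\label{eq:up2}\\
\|\Wt-\Wd\|_\infty&\le C_q\,\delta\,n^{1/4}\log^{3/2}n .\label{eq:upinf}
\end{align}
\end{thm}

In particular, if $n\log^6n\ll\delta^{-4}$, then all eigenvalues of $\Wd$ and the transition laws at all points are recovered. The data may contain isolated pairs, outliers, and clusters at very different scales.

\begin{thm}[Accumulation of noise]\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Suppose that
\begin{equation}\label{eq:regime}
n\ge C,\qquad m\ge C\log n,\qquad 0<\delta\le c,\qquad \varepsilon\le c/\log(n/\delta),
\end{equation}
and that $\eta_i\sim\mathcal N(0,\sigma^2I_m)$ for all $i$. Then there are unit vectors $\x_1,\ldots,\x_n\in\R^m$ for which, with probability at least $0.9$,
\begin{equation}\label{eq:low}
\|\Wt-\Wd\|_2\ge c\min\{1,\delta+\delta^2\sqrt n\},\qquad
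\|\Wt-\Wd\|_\infty\ge c\min\{1,\delta n^{1/4}\},
\end{equation}
while
\begin{equation}\label{eq:trad}
\|\widetilde W^{(s)}-\Wd\|_2\le C\delta\log n,\qquad \|\widetilde W^{(r)}-\Wd\|_\infty\le C\delta\log n .
\end{equation}
\end{thm}

The target in \eqref{eq:trad} is the clean \textit{doubly-stochastic} matrix. On this dataset the three clean normalizations essentially coincide, and only the doubly-stochastic one amplifies the noise. One might hope that some other estimate of $\Wd$ avoids the threshold on all datasets. For the worst row, this is impossible.

\begin{thm}[The threshold applies to every estimator]\label{thm:any}
Under the conditions of Theorem~\ref{thm:lower}, suppose also that $\sigma^2m\le1$. Then every matrix $\widehat W$ computed from $\widetilde\x_1,\ldots,\widetilde\x_n$, even with knowledge of $\sigma$, satisfies
\[
\sup_{\|\x_1\|,\ldots,\|\x_n\|\le1}\Ex\|\widehat W-\Wd\|_\infty\ge c\min\{1,\delta n^{1/4}\}.
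\]
\end{thm}

As an illustration, let $\sigma^2=1/m$, $\varepsilon=1/\log^2m$ and $n=\lceil m^\alpha\rceil$, with $m\to\infty$. Theorems~\ref{thm:upper} and~\ref{thm:lower} give the following worst-case errors, where logarithmic factors are omitted in the first two columns.
\begin{center}
\begin{tabular}{c|ccc}
 & $0<\alpha\le1$ & $1\le\alpha<2$ & $\alpha\ge2$\\ \hline
spectral norm & $m^{-1/2}$ & $m^{\alpha/2-1}$ & of order $1$\\
worst row & $m^{\alpha/4-1/2}$ & $m^{\alpha/4-1/2}$ & of order $1$
\end{tabular}
\end{center}
Thus the rate $m^{-1/2}$ of \cite{LCK} persists in spectral norm until $n\approx m$, and convergence persists until $n\approx m^2$.

We now explain where the exponents come from. Add the noise to one point at a time. To first order, each step changes the logarithms of the affinities by the voltages in an electrical network whose conductances are the affinities themselves. These changes have mean zero, and their sum has spectral norm of order $\delta$, up to logarithms. Exponentiation also creates a bias of order $\delta^2$ in each step, so the triangle inequality would give $n\delta^2$ in total. Localization of electrical flows implies that the responses to different points overlap little, even after taking absolute values. The $n$ biases therefore add up like nearly orthogonal vectors, to about $\sqrt n\,\delta^2$. Lemma~\ref{lem:super} makes this precise without linearizing.

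\begin{remark}[Typical rows]\label{rem:typical}
Integrating \eqref{eq:deriv} below gives the elementary bound
\[
\frac1n\sum_{i,j}\Big(\sqrt{\Wt_{i,j}}-\sqrt{\Wd_{i,j}}\Big)^2\le\frac14\max_{i\ne j}E_{i,j}^2 .
\]
So a typical row is accurate whenever $E$ is entrywise small, and the failure in Theorem~\ref{thm:lower} concerns a small fraction of the rows. For the spectral norm or the worst row, this bound gives only $\delta\sqrt n$ up to logarithms, which requires $n\ll\delta^{-2}$. Theorem~\ref{thm:upper} uses independence to square the admissible sample size.
\end{remark}

\section{Examples}
\subsection{Example 1: Rings between two hubs}\label{sec:rings}
The dataset of Theorem~\ref{thm:lower} realizes the following weighted graph $G$ on $n$ vertices. Let $k$ be the largest even integer not exceeding $\min\{\sqrt n/3,\delta^{-2}\}$, and put
\begin{equation}
s=\frac1{2k},\qquad y=\frac{1-s}2,\qquad \beta=k\delta^2\le1 .
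\end{equation}
\begin{itemize}
\item Two \textit{hubs} $u,v$ are joined by an edge of weight $1/2$.
\item There are $k$ disjoint cycles of length $4k+2$, called \textit{rings}. Ring $\ell$ has two antipodal vertices $p_\ell,p_\ell'$, which divide it into two \textit{arcs} of $2k+1$ edges. Along each arc the weights are $y,1-y,y,\ldots,1-y,y$.
\item The \textit{spokes} $\{u,p_\ell\}$ and $\{p'_\ell,v\}$ have weight $s$.
\item The remaining $n-(4k^2+2k+2)\ge2$ vertices form disjoint edges of weight $1$ and, if their number is odd, one triangle with weights $1/2$.
\end{itemize}
The weight matrix $Z$ of $G$ is doubly-stochastic. In Appendix~\ref{app:lower} we construct unit vectors whose kernel is proportional to $Z$, up to negligible entries outside $G$.

Call a path from $u$ to $v$ through a spoke, an arc and a spoke a \textit{route}. In an alternating sum of log-affinities along a route, all scaling factors cancel except those of the hubs. The same alternating sum of $E$ behaves like a random walk, and has size $\delta\sqrt k=\sqrt\beta$. A constant fraction of it is absorbed by the two light spokes, whose weights are multiplied by a factor $e^{\theta_\ell}$ with $\theta_\ell$ of order $\sqrt\beta$. For $k\asymp\sqrt n$, this is an error of order $\delta n^{1/4}$ in the row of $u$. Since the exponential is convex, the spokes also gain total weight of order $\beta\asymp\delta^2\sqrt n$. All of this weight is taken from the single edge $\{u,v\}$.

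The component of the hubs is bipartite, so $\Wd$ has an eigenvalue very close to $-1$. The Gaussian kernel with its diagonal is positive semidefinite, and no symmetric scaling of it has such an eigenvalue. The example is thus made possible by deleting the diagonal, the same step that provides robustness to heteroskedasticity.

\subsection{Example 2: Count data}
In the single-cell model of \cite[Section 3.2.3]{LCK}, $\x_i$ is a probability vector on $m$ genes and $\widetilde\x_i$ is the empirical distribution of $r_i$ independent reads. The coordinates of any $\mathbf v\in\R^m$ lie in an interval of length $\sqrt2\|\mathbf v\|$. Hoeffding's lemma therefore gives \eqref{eq:subg} with $\sigma^2=1/(2r)$, where $r=\min_ir_i$. If $r\ge m\ge\log n$, then $\delta\le2/(\varepsilon\sqrt r)$, and Theorem~\ref{thm:upper} recovers the transition law of every cell provided that
\[
r\gg\varepsilon^{-2}\sqrt n\,\log^3n .
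\]
No assumption is needed on the number of cell types or on how rare they are.

\section{Summary and discussion}
The doubly-stochastic normalization is robust on every point cloud for sample sizes up to about $\delta^{-4}$, even when $I_n+\Wd$ is nearly singular. For larger samples and small kernel widths, it can turn uniformly small independent errors into an error of order one. The traditional normalizations have no such threshold under homoskedastic Gaussian noise.

Several questions remain. Our upper and lower bounds on the critical sample size differ by a factor of order $\log^6n$. The lower bound is a worst-case statement about a specially built configuration, and does not conflict with the results of \cite{LC,CL} for densely sampled manifolds. We do not know whether noise accumulates for random samples from a manifold when each point has only a few effective neighbors. Last, Theorem~\ref{thm:any} concerns the worst row. The term $\delta^2\sqrt n$ in the spectral error arises as a bias, and we do not know how much of it a corrected estimator can remove.

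\begin{appendices}

\section{Proof of Theorem~\ref{thm:upper}}
We identify a symmetric matrix with zero diagonal with a vector indexed by the pairs $e=\{i,j\}$, $i\ne j$. Products, exponentials, absolute values and inequalities of such vectors are entrywise, and $|f|_{\max}=\max_e|f_e|$. The \textit{star} of $i$ is the set of pairs containing $i$. For $a\in\R^n$, let $(Ba)_{\{i,j\}}=a_i+a_j$.

Let $w>0$ be a vector whose matrix $W$ is doubly-stochastic, and put $\|f\|_w^2=\sum_ew_ef_e^2$. Then
\begin{equation}\label{eq:B}
\|Ba\|_w^2=a^T(I_n+W)a\le2\|a\|^2 .
\end{equation}
Since $B$ is injective for $n\ge3$, the matrix $I_n+W$ is invertible. The operators
\[
P=B(I_n+W)^{-1}B^T\operatorname{diag}(w),\qquad Q=I-P
\]
are the orthogonal projections, for $\|\cdot\|_w$, onto the range of $B$ and onto the space of $f$ for which $wf$ has zero row sums.

For any $g$, write $w(t)=\Sk(we^{tg})=we^{tg+Ba(t)}$. The Jacobian of the row sums with respect to $a$ is $I_n+W(t)$, so $a(t)$ is smooth by the implicit function theorem. Differentiating the row sums shows that $w(t)(g+Ba'(t))$ has zero row sums. Hence, with $Q_{w(t)}$ the projection associated with $w(t)$,
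\begin{equation}\label{eq:deriv}
\frac{d}{dt}\log w(t)=Q_{w(t)}\,g .
\end{equation}

\subsection{Two electrical estimates}
Consider a connected graph on $N\ge2$ vertices with positive conductances $c_e$, Laplacian $L$, and signed incidence vectors $b_e$. The number $T(e,f)=c_f\,b_f^TL^+b_e$ is the current through $f$ when a unit current is sent between the endpoints of $e$. We use two facts.
\begin{itemize}
\item[(E1)] For every edge $e$ and vertex $i$, $\sum_{f\ni i}|T(e,f)|\le2$. Indeed, an electrical flow has no directed cycles. It is therefore a convex combination of unit flows along simple paths, each of which uses at most two edges at $i$.
\item[(E2)] The matrix with entries $\sqrt{c_ec_f}\,|b_e^TL^+b_f|$ has spectral norm at most $C\log N$, with $C$ universal \cite{GNS}. Equivalently, the entrywise absolute value $|T|$ has norm at most $C\log N$ on $\ell^2$ weighted by the conductances.
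\end{itemize}
The earlier bound $C\log^2N$ of \cite[Theorem 1.5]{SRS} could replace (E2), at the cost of one more factor $\log n$ in Theorem~\ref{thm:upper}.

\begin{lem}\label{lem:elec}
There is $\Lambda=C_0\log n\ge1$, with $C_0$ universal, such that for every $w$ as above, every pair $e$, every vertex $i$ and every $g$,
\[
\sum_{f\ni i}|P_{e,f}|\le4,\qquad \big\||P|g\big\|_w\le\Lambda\|g\|_w .
\]
\end{lem}
\begin{proof}
Take the bipartite graph on $\{1,\ldots,n\}\cup\{1',\ldots,n'\}$ with an edge from $i$ to $j'$ of conductance $W_{i,j}$ for all $i\ne j$. It is connected, and its Laplacian is $L=\left[\begin{smallmatrix}I_n&-W\\-W&I_n\end{smallmatrix}\right]$. A pair $e=\{k,l\}$ has two lifts, $e_1=(k,l')$ and $e_2=(l,k')$. Let $a$ solve $(I_n+W)a=\mathbf 1_{\{k,l\}}$. Then $L(a,-a)=b_{e_1}+b_{e_2}$. Therefore, for either lift $\hat f$ of $f=\{i,j\}$,
\[
P_{e,f}=w_f(a_i+a_j)=T(e_1,\hat f)+T(e_2,\hat f).
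\]
Choosing the lifts $(i,j')$ and applying (E1) gives the first claim. For the second we may assume $g\ge0$. If $\hat g$ is the lift of $g$, then $(|P|g)_e$ is at most the average of $(|T|\hat g)_{e_1}$ and $(|T|\hat g)_{e_2}$. By convexity and (E2),
\[
\big\||P|g\big\|_w^2\le\frac12\sum_{\hat e}c_{\hat e}\,(|T|\hat g)_{\hat e}^2\le\frac{\Lambda^2}2\sum_{\hat e}c_{\hat e}\,\hat g_{\hat e}^2=\Lambda^2\|g\|_w^2 .\qedhere
\]
\end{proof}

\subsection{The responses to different points}
The next lemma is the main step. It is deterministic, and compares several separate perturbations of the same matrix.

\begin{lem}\label{lem:super}
Let $U\subseteq\{1,\ldots,n\}$ and $10\tau\Lambda\le1$. For $i\in U$, let $g_i$ be supported on the star of $i$, with $|g_i|_{\max}\le\tau$. Define $\xi_i$, $r_i$ and $\Delta_i$ by
\[
\Sk(we^{g_i})=we^{\xi_i}=w+\Delta_i,\qquad r_i=e^{\xi_i}-1-\xi_i .
\]
Then the following hold.
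\begin{itemize}
\item[(a)] $|\xi_i|_{\max}\le5\tau$, $\ 0\le r_i\le\xi_i^2$, $\ \Delta_i=w\,Q(g_i+r_i)$, and $\xi_i=Qg_i-Pr_i$.
\item[(b)] $\big\|\sum_{i\in U}|\lambda_i|\,\xi_i^2\big\|_w\le30\Lambda\tau^2\|\lambda\|$ for all $\lambda\in\R^U$.
\item[(c)] Viewing $\Delta_i$ as a matrix, $\sum_{i\in U}\Delta_i^T\Delta_i\preceq25\tau^2I_n$.
\end{itemize}
\end{lem}
\begin{proof}
(a) The first bound of Lemma~\ref{lem:elec} holds at every point of the path in \eqref{eq:deriv}, so $|Q_{w(t)}g_i|_{\max}\le5\tau$. Integrating gives $|\xi_i|_{\max}\le5\tau\le1/2$, and hence $0\le r_i\le\xi_i^2$. The matrix $\Delta_i=w(\xi_i+r_i)$ has zero row sums, and $\xi_i-g_i$ lies in the range of $B$. Thus $\xi_i+r_i=Q(\xi_i+r_i)=Q(g_i+r_i)$, which gives both identities.

(b) Let $X=\sum_i|\lambda_i||\xi_i|$ and $Y=\sum_i|\lambda_i||g_i|$. Extending $\lambda$ by zero, we have $Y\le\tau B|\lambda|$, so $\|Y\|_w\le\sqrt2\,\tau\|\lambda\|$ by \eqref{eq:B}. Since $r_i\le5\tau|\xi_i|$, the last identity in (a) gives
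\[
X\le Y+|P|Y+5\tau|P|X .
\]
By Lemma~\ref{lem:elec}, $\|X\|_w\le2\Lambda\|Y\|_w+\frac12\|X\|_w$. Hence $\|X\|_w\le6\Lambda\tau\|\lambda\|$. The claim follows from $\sum_i|\lambda_i|\xi_i^2\le5\tau X$.

(c) Since $Q$ is a contraction, (b) gives
\[
\Big\|\sum_i\lambda_iQ(g_i+r_i)\Big\|_w\le(\sqrt2\,\tau+30\Lambda\tau^2)\|\lambda\|\le5\tau\|\lambda\| .
\]
By duality and (a), $\sum_i\big(\sum_e(\Delta_i)_ef_e\big)^2\le25\tau^2\|f\|_w^2$ for every $f$. Given $\mathbf v\in\R^n$ and an index $k$, take $f$ supported on the star of $k$ with $f_{\{k,l\}}=v_l$. This yields $\sum_i(\Delta_i\mathbf v)_k^2\le25\tau^2\sum_lW_{k,l}v_l^2$. Summing over $k$ gives $\sum_i\|\Delta_i\mathbf v\|^2\le25\tau^2\|\mathbf v\|^2$.
\end{proof}

\subsection{Adding the noise in random order}
In the rest of this appendix, $C$ depends only on $q$, and $\bar q=q+4$. We use the matrix Freedman inequality \cite[Corollary 1.3]{Tropp}. Let $X_t$ be $d_1\times d_2$ martingale differences with $\|X_t\|_2\le R$, and suppose that the sums of the conditional expectations of $X_tX_t^T$ and of $X_t^TX_t$ both have norm at most $\varsigma^2$. Then
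\begin{equation}\label{eq:freedman}
\Pr\Big\{\Big\|\sum_tX_t\Big\|_2\ge x\Big\}\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{\varsigma^2+Rx/3}\Big).
\end{equation}

Let $\pi$ be a uniformly random permutation, independent of the noise. At time $t\in\{0,\ldots,n\}$, let $\mathbf y_j^t=\widetilde\x_j$ for $j\in\{\pi(1),\ldots,\pi(t)\}$, and let $\mathbf y_j^t=\x_j$ for $j$ in the complementary set $U_t$. Let $w^t$ be the doubly-stochastic affinity matrix of these points, so that $w^0=\Wd$ and $w^n=\Wt$. Write $\Ex_t$ for expectation given the past, that is, given $\pi(1),\ldots,\pi(t)$ and the noise vectors with these indices.

For $i\in U_t$, let $h_i$ be supported on the star of $i$, with $(h_i)_{\{i,j\}}=2\langle\eta_i,\mathbf y_j^t\rangle/\varepsilon$. Since $\Sk$ is invariant under symmetric diagonal scaling,
\[
w^{t+1}=\Sk\big(w^te^{h_{\pi(t+1)}}\big).
\]

\textit{Truncation.} Averaging \eqref{eq:subg} over $\mathbf v\sim\mathcal N(0,I_m/(2\sigma^2))$ gives $\Ex\exp(\|\eta_j\|^2/(4\sigma^2))\le2^{m/2}$. Put
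\[
\rho=1+2\sigma\sqrt{m+\bar q\log n},\qquad \sigma'=2\sigma\rho/\varepsilon,\qquad\tau=\sigma'\sqrt{8\bar q\log n}\le C\delta\sqrt{\log n}.
\]
By Markov's inequality, the events $\mathcal A_t=\{\max_j\|\mathbf y_j^t\|\le\rho\}$ all hold with probability at least $1-n^{1-\bar q}$. We may assume $10\tau\Lambda\le1$. Otherwise $\delta\log^{3/2}n\ge1/C$, and the theorem holds because both errors are at most $2$.

Let $g_i=h_i$ if $\mathcal A_t$ holds and $|h_i|_{\max}\le\tau$, and let $g_i=0$ otherwise. On $\mathcal A_t$ and given the past, each entry of $h_i$ is centered and sub-Gaussian with parameter $\sigma'$. So $|h_i|_{\max}>\tau$ has conditional probability at most $2n^{1-4\bar q}\le n^{-2\bar q}$. By Cauchy--Schwarz, $|\Ex_tg_i|_{\max}\le\tau n^{-\bar q}$. A star has total weight $1$, hence
\begin{equation}\label{eq:mean}
\|\Ex_tg_i\|_{w^t}\le\tau n^{-\bar q}.
\end{equation}
Moreover, the event $\mathcal G$ that $g_{\pi(t+1)}=h_{\pi(t+1)}$ at every step has probability at least $1-2n^{1-\bar q}$.

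At each time $t<n$ we apply Lemma~\ref{lem:super} to $w=w^t$, $U=U_t$ and these $g_i$. Given the past and all the noise vectors, $\pi(t+1)$ is uniform on $U_t$. Part (b) of the lemma with $\lambda_i=1$ gives
\begin{equation}\label{eq:avg}
\Big\|\frac1{n-t}\sum_{i\in U_t}\xi_i^2\Big\|_{w^t}\le\frac{30\Lambda\tau^2}{\sqrt{n-t}} .
\end{equation}

\textit{The spectral norm.} Let $D_t=\Delta_{\pi(t+1)}$. On $\mathcal G$ we have $\Wt-\Wd=\sum_tD_t$. The matrix $wf$ has Frobenius norm at most $\sqrt2\|f\|_w$, because $w\le1$. Therefore Lemma~\ref{lem:super}(a), \eqref{eq:mean} and \eqref{eq:avg} give
\[
\sum_{t<n}\|\Ex_tD_t\|_F\le\sqrt2\sum_{t<n}\Big(\tau n^{-\bar q}+\frac{30\Lambda\tau^2}{\sqrt{n-t}}\Big)\le C(\tau+\Lambda\tau^2\sqrt n).
\]
By Lemma~\ref{lem:super}(c), $\|D_t\|_2\le5\tau$ and $\Ex_tD_t^TD_t\preceq25\tau^2I_n/(n-t)$. We apply \eqref{eq:freedman} to the symmetric matrices $D_t-\Ex_tD_t$, with $R=10\tau$ and $\varsigma^2=25\tau^2(1+\log n)$. Their sum has norm at most $C\tau\log n$ with probability at least $1-n^{-\bar q}$. This proves \eqref{eq:up2}.

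\textit{The rows.} Fix a row $k$. Let $H_t$ be the vector with entries
\[
\sqrt{w^t_{\{k,l\}}}\,\big(e^{\xi_{\pi(t+1)}/2}-1\big)_{\{k,l\}},\qquad l\ne k .
\]
On $\mathcal G$, the sum $\sum_tH_t$ is the difference between the entrywise square roots of the $k$'th rows of $\Wt$ and $\Wd$. By Cauchy--Schwarz, the $\ell^1$ distance between these rows is at most $2\|\sum_tH_t\|$.

Lemma~\ref{lem:super}(a) gives $e^{\xi_i/2}-1=\frac12(Qg_i-Pr_i)+r_i'$ with $0\le r_i'\le\xi_i^2$. Since $P$ and $Q$ are contractions, \eqref{eq:mean} and \eqref{eq:avg} again give $\sum_t\|\Ex_tH_t\|\le C(\tau+\Lambda\tau^2\sqrt n)$. Next, $|e^{\xi_i/2}-1|\le|\xi_i|$, so $\|H_t\|\le5\tau$. Using Cauchy--Schwarz on the star of $k$ and then \eqref{eq:avg},
\[
\Ex_t\|H_t\|^2\le\Ex_t\sum_{l\ne k}w^t_{\{k,l\}}\Big(\frac1{n-t}\sum_{i\in U_t}\xi_i^2\Big)_{\{k,l\}}\le\frac{30\Lambda\tau^2}{\sqrt{n-t}} .
\]
Apply \eqref{eq:freedman} to $H_t-\Ex_tH_t$ with $R=10\tau$ and $\varsigma^2=60\Lambda\tau^2\sqrt n$, and put $b=\tau n^{1/4}\log n$. With probability at least $1-n^{-\bar q}$ we obtain $\|\sum_tH_t\|\le C(b+b^2)$. The $\ell^1$ error of a row never exceeds $2$, so it is at most $Cb$. A union bound over $k$ proves \eqref{eq:upinf}. The total failure probability is at most $4n^{1-\bar q}\le n^{-q}$. \qed

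\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use the notation of Section~\ref{sec:rings}. From here on, $c,C$ and the constants in $\mathcal O(\cdot)$ are universal and may change from line to line. By the choice of the constants in \eqref{eq:regime}, $k$ is as large as we need. Note that $\beta\ge c\min\{1,\delta^2\sqrt n\}$.

\subsection{The clean points}
\begin{lem}\label{lem:embed}
Given numbers $\gamma_{i,j}\in[0,1/10]$ on the edges of $G$, there are unit vectors in $\R^m$ with $\langle\x_i,\x_j\rangle=\gamma_{i,j}$ on the edges and $|\langle\x_i,\x_j\rangle|\le1/20$ for all other pairs $i\ne j$.
\end{lem}
\begin{proof}
We choose the vectors one at a time, starting with the hubs. Each vertex $i$ then has a set $J$ of at most three earlier neighbors. The Gram matrix of $\{\x_j\}_{j\in J}$ has unit diagonal, and its other entries are at most $1/10$ in absolute value. By diagonal dominance, some $\mathbf f=\sum_{j\in J}\lambda_j\x_j$ with $|\lambda_j|\le1/8$ has the prescribed inner products with these vectors. In particular $\|\mathbf f\|\le3/8$.

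Since $m\ge C\log n$, a uniformly random unit vector $\mathbf g$ orthogonal to $\{\x_j\}_{j\in J}$ satisfies $|\langle\mathbf g,\x_l\rangle|\le1/80$ for all earlier $l$ with positive probability. Fix such a $\mathbf g$, and set $\x_i=\mathbf f+\sqrt{1-\|\mathbf f\|^2}\,\mathbf g$. For an earlier $l\notin J$ we get $|\langle\x_i,\x_l\rangle|\le3/80+1/80=1/20$.
\end{proof}

We take $\gamma_{i,j}=\frac1{10}+\frac\varepsilon2\log Z_{i,j}$, which lies in $[0,1/10]$ by \eqref{eq:regime}. The matrix $A=e^{9/(5\varepsilon)}K$ then satisfies
\begin{equation}\label{eq:A}
A=Z\ \text{ on the edges of }G,\qquad A\le\nu:=e^{-1/(10\varepsilon)}\ \text{ elsewhere}.
\end{equation}
By taking the constant in the last condition of \eqref{eq:regime} small, we can make $\nu$ smaller than any fixed power of $\delta/n$.

\subsection{The response to a deterministic perturbation}
Let $E$ be any vector indexed by pairs. Give the $2k+3$ edges of a route the signs $+,-,\ldots,+$, starting from $u$. Let $N_{\ell,1},N_{\ell,2}$ be the signed sums of $E$ along the two routes through ring $\ell$, and let $N_\ell$ be their average. Let $M$ be the largest absolute value among $E_{u,v}$ and the signed sums of $E$ along all initial segments of routes, including whole routes.

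\begin{lem}\label{lem:response}
Fix a constant $C_1$, and let the constants in \eqref{eq:regime} be chosen suitably in terms of $C_1$. Suppose that $M\le k/10$ and $M+|E|_{\max}\le C_1\log n$. Then there is a symmetric doubly-stochastic matrix $z$ supported on $G$ with
\begin{equation}\label{eq:transfer}
\|\Sk(Ke^E)-z\|_F\le\delta/n^2 .
\end{equation}
Both spokes of ring $\ell$ have weight $se^{\theta_\ell}$ in $z$, where $|\theta_\ell|\le M$ and
\begin{equation}\label{eq:spoke}
\phi(\theta_\ell)=V+N_\ell+\mathcal O(M^2/k),\qquad V=\log(2z_{u,v})-E_{u,v}.
\end{equation}
Here $\phi(\theta)=2\theta+\mu(e^\theta-1)$, and $\mu\in[1,2]$ depends only on $k$. If $E=0$, then $z=Z$.
\end{lem}
\begin{proof}
Write $\mathcal D(f\,|\,f')=\sum_e\big(f_e\log(f_e/f'_e)-f_e+f'_e\big)$. Let $z$ minimize $\mathcal D(\,\cdot\,|\,Ze^E)$, summed over the edges of $G$, among symmetric doubly-stochastic matrices supported on $G$. For $E=0$ the minimizer is $Z$. In general, $Z$ is feasible and positive on $G$, and $x\log x$ has slope $-\infty$ at $0$, so $z$ is positive on $G$. The Lagrange conditions give $z=Ze^{E+Ba}$ for some $a\in\R^n$. In particular $V=a_u+a_v$.

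\textit{Equations for the spokes.} The row sums force the weights along arc $j\in\{1,2\}$ of ring $\ell$ to be $t_{\ell,j},1-t_{\ell,j},\ldots,t_{\ell,j}$ for some $t_{\ell,j}\in(0,1)$. They also force both spokes to have weight $1-t_{\ell,1}-t_{\ell,2}$, which we denote by $se^{\theta_\ell}$. Thus
\begin{equation}\label{eq:balance}
(t_{\ell,1}-y)+(t_{\ell,2}-y)=-s(e^{\theta_\ell}-1).
\end{equation}
The signed sum of $\log(z/Z)=E+Ba$ along a route gives
\begin{equation}\label{eq:route}
2\theta_\ell+\Psi(t_{\ell,j})=V+N_{\ell,j},\qquad \Psi(t)=k\log\frac{1-t}{1-y}-(k+1)\log\frac ty .
\end{equation}
We have $\Psi(y)=0$ and $\Psi'\le-4k$ on $(0,1)$.

If $\theta_\ell\ge0$, then some $t_{\ell,j}\le y$ by \eqref{eq:balance}, so \eqref{eq:route} gives $0\le2\theta_\ell\le V+M$. Likewise, $\theta_\ell\le0$ implies $V-M\le2\theta_\ell\le0$. If $V>M$, it follows that all $\theta_\ell>0$, and also $z_{u,v}>1/2$. The row of $u$ would then sum to more than $1$. The case $V<-M$ is excluded in the same way. Hence
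\[
|V|\le M,\qquad|\theta_\ell|\le M,\qquad|\Psi(t_{\ell,j})|\le4M,\qquad|t_{\ell,j}-y|\le M/k .
\]
In particular $t_{\ell,j}\in[1/4,3/4]$, where $|\Psi''|\le Ck$. So $\Psi(t_{\ell,j})=\Psi'(y)(t_{\ell,j}-y)+\mathcal O(M^2/k)$. Averaging \eqref{eq:route} over $j$ and using \eqref{eq:balance} gives \eqref{eq:spoke}, with $\mu=-\Psi'(y)/(4k)\in[1,2]$.

\textit{The scaling factors.} The component of the hubs is bipartite. Adding a constant to $a$ on one side and subtracting it on the other leaves $z$ unchanged, so we may assume $a_u=0$. For any other vertex $i$ of this component, $\pm a_i$ is the signed sum of $\log(z/Z)-E$ along an initial segment of a route. Now $|\log(z/Z)|$ is at most $M$ on spokes and at most $CM/k$ on arcs, so $|a_i|\le CM$. On the isolated edges and the triangle, the row sums force $z=Z$, and we can take $|a_i|\le2|E|_{\max}$.

\textit{The pairs outside $G$.} Let $A'=Ae^{E+Ba}$, so that $\Sk(A')=\Sk(Ke^E)$. By \eqref{eq:A} and the bounds on $a$, the matrix $A'$ equals $z$ on $G$ and is at most $\nu'=\nu n^{CC_1}$ elsewhere. The matrix $\Sk(A')$ minimizes the convex function $\mathcal D(\,\cdot\,|\,A')$ among all symmetric doubly-stochastic matrices with zero diagonal, because it satisfies the Lagrange conditions. Using $x\log x-x+1\ge(\sqrt x-1)^2$,
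\[
\sum_e\Big(\sqrt{\Sk(A')_e}-\sqrt{A'_e}\Big)^2\le\mathcal D(\Sk(A')\,|\,A')\le\mathcal D(z\,|\,A')\le n^2\nu'/2 .
\]
The same bound holds for $\sum_e(\sqrt{z_e}-\sqrt{A'_e})^2$. The entries of $\Sk(A')$ and $z$ are at most $1$, so $\|\Sk(A')-z\|_F\le4n\sqrt{\nu'}$. By the remark after \eqref{eq:A}, this is at most $\delta/n^2$.
\end{proof}

\subsection{Gaussian noise}
Now let $E$ be given by \eqref{eq:E}, so that $\Wt=\Sk(Ke^E)$. We use two standard consequences of hypercontractivity \cite[Chapter 6]{Janson}. If $X\ne0$ is a polynomial of degree at most two in Gaussian variables, then
\begin{equation}\label{eq:chaos}
\Pr\{|X|\ge x\|X\|_{L^2}\}\le Ce^{-cx}\quad(x\ge0),\qquad\Pr\{|X|\ge\tfrac12\|X\|_{L^2}\}\ge c .
\end{equation}
The linear and bilinear terms in \eqref{eq:E} are uncorrelated. For any coefficients $b_e$, this gives
\[
\Ex\Big(\sum_eb_eE_e\Big)^2=\frac4{\varepsilon^2}\Big(\sigma^2\sum_j\Big\|\sum_{i\ne j}b_{\{i,j\}}\x_i\Big\|^2+\sigma^4m\sum_eb_e^2\Big).
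\]
Suppose that the support of $b$ is a graph of maximum degree at most two. Since $|\langle\x_i,\x_j\rangle|\le1/10$ for $i\ne j$, the sum over $j$ lies between $1.8\sum_eb_e^2$ and $2.2\sum_eb_e^2$. Hence
\begin{equation}\label{eq:var}
2\delta^2\sum_eb_e^2\le\Ex\Big(\sum_eb_eE_e\Big)^2\le10\delta^2\sum_eb_e^2 .
\end{equation}

Write $N_\ell=T_\ell+R_\ell$, where $T_\ell$ is the contribution of the two spokes and $R_\ell$ is that of the ring. The $R_\ell$ are centered and independent, since $R_\ell$ involves only the noise on ring $\ell$. Each has $4k+2$ coefficients equal to $\pm1/2$. By \eqref{eq:var}, $2\beta\le\Ex R_\ell^2\le15\beta$ and $\Ex T_\ell^2\le20\delta^2$. For large $k$, the following hold together with probability at least $0.95$.
\begin{itemize}
\item[(i)] $M\le C\sqrt\beta\log k$, $\ \max_\ell|T_\ell|\le C\delta\log k$, and $|E|_{\max}\le C\delta\log n$. This follows from \eqref{eq:chaos}, \eqref{eq:var} and union bounds, as $M$ is a maximum of $\mathcal O(k^2)$ variables of variance $\mathcal O(\beta)$.
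\item[(ii)] $|k^{-1}\sum_\ell N_\ell-E_{u,v}|\le C\delta$. This is Chebyshev's inequality, as $k^{-1}\sum_\ell T_\ell$, $k^{-1}\sum_\ell R_\ell$ and $E_{u,v}$ each have $L^2$ norm $\mathcal O(\delta)$.
\item[(iii)] $|R_{2j}-R_{2j-1}|\ge\sqrt\beta$ for at least $ck$ of the indices $j\le k/2$. Indeed, these events are independent, and each has probability bounded below by \eqref{eq:chaos}.
\end{itemize}

By (i), Lemma~\ref{lem:response} applies. For $j$ as in (iii), equation \eqref{eq:spoke} and $\delta=\sqrt{\beta/k}$ give
\[
|\phi(\theta_{2j})-\phi(\theta_{2j-1})|\ge\sqrt\beta-C\sqrt{\beta/k}\,\log k-C\beta k^{-1}\log^2k\ge\sqrt\beta/2 .
\]
Since $|\phi(\theta)|\le6|\theta|$ on $[-1,1]$ and $\beta\le1$, one of these two rings has $|\theta_\ell|\ge\sqrt\beta/24$. Consequently,
\begin{equation}\label{eq:spread}
\sum_\ell s\,|e^{\theta_\ell}-1|\ge c\sqrt\beta,\qquad\frac1k\sum_\ell\big(e^{\theta_\ell}-1-\theta_\ell\big)\ge c\beta .
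\end{equation}
The first inequality gives $\|z-Z\|_\infty\ge c\sqrt\beta$. It involves only $k$ entries of one row, so Cauchy--Schwarz also gives $\|z-Z\|_2\ge c\sqrt{\beta/k}=c\delta$.

Next, put $\zeta=k^{-1}\sum_\ell(e^{\theta_\ell}-1)$. The row sum at $u$ gives $z_{u,v}=(1-\zeta)/2$. Note that $\phi(\theta)=(2+\mu)(e^\theta-1)-2(e^\theta-1-\theta)$. Averaging \eqref{eq:spoke} over $\ell$, and using (i), (ii) and \eqref{eq:spread}, we get
\begin{align*}
(2+\mu)\zeta-\log(1-\zeta)&=\frac2k\sum_\ell\big(e^{\theta_\ell}-1-\theta_\ell\big)+\frac1k\sum_\ell N_\ell-E_{u,v}+\mathcal O\Big(\frac{\beta\log^2k}k\Big)\\
&\ge c\beta-C\delta .
\end{align*}
The left-hand side is at most $6|\zeta|$ when $|\zeta|\le1/2$. As $\beta\le1$, in all cases $\|z-Z\|_2\ge|\zeta|/2\ge c\beta-C\delta$. A suitable convex combination of this bound with $\|z-Z\|_2\ge c\delta$ gives $\|z-Z\|_2\ge c(\delta+\beta)$.

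By \eqref{eq:transfer}, applied to $E$ and to $0$, the matrices $\Wt-z$ and $\Wd-Z$ are at most $\delta/n$ in both norms. This proves \eqref{eq:low}.

It remains to prove \eqref{eq:trad}. Both of its left-hand sides are at most $2$, so we may assume $\delta\log n\le1$. We have $\widetilde K_{i,j}=e^{-2\sigma^2m/\varepsilon}K_{i,j}e^{F_{i,j}}$, where
\[
\varepsilon F_{i,j}=2\sigma^2m-\|\eta_i-\eta_j\|^2-2\langle\x_i-\x_j,\eta_i-\eta_j\rangle .
\]
Each $F_{i,j}$ is centered with variance at most $32\delta^2$. By \eqref{eq:chaos}, $|F|_{\max}\le C\delta\log n$ with probability at least $0.95$. The row sums of $A$ lie in $[1,1+n\nu]$, and $n\nu\le\delta$. Hence every entry of $\widetilde W^{(r)}$ and of $\widetilde W^{(s)}$ equals the corresponding entry of $A$ times $1+\mathcal O(\delta\log n)$. Since $\|A-\Wd\|_\infty\le n\nu+\delta/n$, both matrices are within $C\delta\log n$ of $\Wd$ in $\|\cdot\|_\infty$. For symmetric matrices this norm dominates $\|\cdot\|_2$, which completes the proof. \qed

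\section{Proof of Theorem~\ref{thm:any}}
We use Assouad's method \cite[Section 2.7]{Tsybakov}, starting from the points of Appendix~\ref{app:lower}. Since $\sigma^2m\le1$, we have $\sigma/\varepsilon\le\delta\le2\sigma/\varepsilon$.

On each arc of ring $\ell$, mark the $k$ vertices at distances $1,3,\ldots,2k-1$ from $p_\ell$. A marked vertex $i$ has a predecessor $i^-$ and a successor $i^+$ on the arc, and both are unmarked. The Gram matrix of $\x_{i^-},\x_i,\x_{i^+}$ has eigenvalues at least $0.8$. Hence there is $\mathbf v_i$ with $\|\mathbf v_i\|\le2$ and
\[
\langle\mathbf v_i,\x_{i^-}\rangle=0,\qquad\langle\mathbf v_i,\x_i\rangle=-1,\qquad\langle\mathbf v_i,\x_{i^+}\rangle=1 .
\]
To \textit{shift} a ring is to replace each of its $2k$ marked points by $\x_i+t\mathbf v_i$, where $t=\sigma/(10\sqrt k)$. The new points lie in the unit ball, since $1-2t+4t^2\le1$. For $\omega\in\{0,1\}^{k/2}$, shift ring $2j-\omega_j$ for every $j$. Let $W^\omega$ be the clean doubly-stochastic matrix of the resulting dataset.

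We have $W^\omega=\Sk(Ke^E)$, where $E$ is $2/\varepsilon$ times the change in the inner products. In particular $|E|_{\max}\le C\delta$. On $G$, the vector $E$ equals $2t/\varepsilon$ on the edges $\{i,i^+\}$ with $i$ marked in a shifted ring, and is zero otherwise. All these edges carry the sign $+$. Thus $N_\ell=0$ on unshifted rings, while on shifted rings
\[
N_\ell=M=2kt/\varepsilon\in[\sqrt\beta/10,\sqrt\beta/5].
\]
By Lemma~\ref{lem:response}, $|\theta_\ell|\le1$, and $\phi(\theta_\ell)$ is larger by at least $M/2$ on a shifted ring than on an unshifted one. Since $0<\phi'\le8$ on $[-1,1]$, the spoke weights differ by at least $c\sqrt\beta/k$. The error in \eqref{eq:transfer} is negligible in comparison, so
\begin{equation}\label{eq:sep}
(-1)^{\omega_j}\big(W^\omega_{u,p_{2j}}-W^\omega_{u,p_{2j-1}}\big)\ge c\sqrt\beta/k\qquad\text{for all }\omega\text{ and }j .
\end{equation}

Changing one coordinate of $\omega$ moves $4k$ points by at most $2t$ each. The mean of the Gaussian observation therefore moves by at most $4t\sqrt k=0.4\sigma$, and its law changes by at most $0.2$ in total variation. So, for uniformly random $\omega$, any guess of $\omega_j$ is wrong with probability at least $0.4$.

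Guess $\omega_j$ from the sign of $\widehat W_{u,p_{2j}}-\widehat W_{u,p_{2j-1}}$. By \eqref{eq:sep}, each wrong guess contributes at least $c\sqrt\beta/k$ to the $\ell^1$ error in the row of $u$. Summing over the $k/2$ values of $j$, the average over $\omega$ of $\Ex\|\widehat W-W^\omega\|_\infty$ is at least $c\sqrt\beta$. Since $\beta\ge c\min\{1,\delta^2\sqrt n\}$, the theorem follows. \qed

\end{appendices}

\begin{thebibliography}{99}
\bibitem{CL} X. Cheng and B. Landa. Bi-stochastically normalized graph Laplacian: convergence to manifold Laplacian and robustness to outlier noise. arXiv:2206.11386.
\bibitem{CMTV} M. B. Cohen, A. Madry, D. Tsipras, and A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. In \textit{FOCS}, 2017.
\bibitem{DLP} D. Duan, H. Lyu, and W. Powell. Scaling limit of Sinkhorn-rescaled random matrices via stability of static Schr\"odinger bridges. arXiv:2604.23461.
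\bibitem{ElK} N. El Karoui. On information plus noise kernel random matrices. \textit{Ann. Statist.}, 38, 2010.
\bibitem{ElKW} N. El Karoui and H.-T. Wu. Graph connection Laplacian methods can be made robust to noise. \textit{Ann. Statist.}, 44, 2016.
\bibitem{GNS} O. Gurel-Gurevich, A. Nachmias, and S. Sachdeva. A tight bound on localization of electrical flows. Preprint, 2026.
\bibitem{Janson} S. Janson. \textit{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{KM} J. Kelner and P. Maymounkov. Electric routing and concurrent flow cutting. \textit{Theoret. Comput. Sci.}, 412:4123--4135, 2011.
\bibitem{KS} R. Kyng and S. Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. In \textit{FOCS}, 2016.
\bibitem{Landa} B. Landa. Scaling positive random matrices: concentration and asymptotic convergence. arXiv:2012.06393.
\bibitem{LC} B. Landa and X. Cheng. Robust inference of manifold density and geometry by doubly stochastic scaling. arXiv:2209.08004.
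\bibitem{LCK} B. Landa, R. R. Coifman, and Y. Kluger. Doubly-stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. arXiv:2006.00402.
\bibitem{MNRW} G. Malavolta, H. Nieuwboer, A. Ramachandran, and M. Walter. Robustness of hidden-variable theories and matrix scaling. arXiv:2609.14519.
\bibitem{SRS} A. Schild, S. Rao, and N. Srivastava. Localization of electrical flows. In \textit{SODA}, 2018. arXiv:1708.01632.
\bibitem{Tropp} J. A. Tropp. Freedman's inequality for matrix martingales. \textit{Electron. Commun. Probab.}, 16:262--270, 2011.
\bibitem{Tsybakov} A. B. Tsybakov. \textit{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\end{document}
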